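# AN ASYMPTOTICALLY OPTIMAL IMPLEMENTATION OF THE LIMITED MEMORY BFGS METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The two-loop recursion and the compact representation both compute a limited memory BFGS direction in about $8mn$ arithmetic operations, where $n$ is the number of variables and $m$ the number of stored pairs. We show that for large $m$ half of this work is unnecessary. In exact arithmetic, with $m\le n$ and a basic matrix that is a multiple of the identity, the same direction can be computed in $(4+o(1))mn$ operations per iteration as $m\to\infty$. This count includes additions and all updating.

Conversely, for $m\ge2$, $n\ge 4m$ and generic gradients, the method with unit steps and the usual scaling needs at least $4mn-8m^2-18n$ operations at every iteration $k\ge 2m$, whatever has been precomputed. The constant 4 is therefore optimal when $m\to\infty$ and $m=o(n)$.

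The algorithm rests on a general theorem. For a large generic preprocessed matrix $A$, it gives the exact leading term in the cost of forming $A^Tv$ and $Ac$ when each component of $c$ is supplied only after the corresponding component of $A^Tv$ has been computed. The savings are asymptotic, and none is claimed for the small values of $m$ used in practice.

*Key words:* Quasi-Newton method, limited memory method, compact representation, arithmetic complexity, lower bounds.

*Abbreviated title:* Optimal cost of limited memory BFGS.

## 1. Introduction.

Apart from evaluating the objective function and its gradient, a limited memory quasi-Newton method spends nearly all of its time on one matrix-vector product. In this paper we determine how much arithmetic that product requires.

The limited memory BFGS method (Nocedal (1980), Liu and Nocedal (1989)) generates iterates $x_{k+1}=x_k-\lambda_kH_kg_k$, where $g_k\in\mathbf R^n$ is the gradient at $x_k$. Write $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$, and assume that $s_i^Ty_i>0$. To define $H_k$ one starts from a basic matrix $\gamma_kI$, with $\gamma_k>0$, and applies the updates

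$$H\ \mapsto\ V_i^THV_i+\rho_is_is_i^T,\qquad \rho_i=1/s_i^Ty_i,\quad V_i=I-\rho_iy_is_i^T, \tag{1.1}$$

for $i=\max(0,k-m),\dots,k-1$. The usual scaling is

$$\gamma_0=1,\qquad \gamma_k=s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}. \tag{1.2}$$

Byrd, Nocedal and Schnabel (1994, Theorem 2.2) found a closed form for a sequence of such updates. Let $S$ and $Y$ contain the vectors $s_i$ and $y_i$, oldest first. Let $D$ be the diagonal of $S^TY$, and let $R$ be its upper triangle including the diagonal. The result of updating $\gamma I$ is then

$$H=\gamma I+\begin{bmatrix}S&\gamma Y\end{bmatrix}\begin{bmatrix}R^{-T}(D+\gamma Y^TY)R^{-1}&-R^{-T}\\-R^{-1}&0\end{bmatrix}\begin{bmatrix}S^T\\ \gamma Y^T\end{bmatrix}. \tag{1.3}$$

They showed that an iteration based on (1.3) takes about $4mn$ multiplications and as many additions. This matches the two-loop recursion of Nocedal (1980), and they remarked that they knew of no cheaper implementation.

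There is a natural reason to expect that none exists. Each of the $2m$ stored vectors is used twice, first in an inner product and then in a linear combination. The two uses appear impossible to merge, because the coefficients of the combination depend on the inner products.

We show that they can be merged. Suppose that we need $z_j=a_j^Tv$ and $\sum_jc_ja_j$, where $c_j$ is a function of $z_j$, and that we store the differences $a_j-a_{j-1}$. The inner product of such a difference with $v$ gives $z_j$ from $z_{j-1}$. After summation by parts, its coefficient in $\sum_jc_ja_j$ involves only $c_1,\dots,c_{j-1}$, which are already known. The two uses of the stored vector have thus become simultaneous. Simultaneous products with a large matrix and its transpose can in turn share almost all of their arithmetic.

Section 2 provides the tool for simultaneous products. Section 3 proves the general theorem on successive products, with a matching lower bound. In Section 4 we recast (1.3) in a form to which this theorem applies, and show that the form can be maintained at negligible cost while pairs enter and leave and $\gamma_k$ changes. The result is an iteration with $(4+o(1))mn$ operations. We also halve the cost of products with the direct matrix $B_k=H_k^{-1}$ when the basic matrix is fixed. In Section 5 we prove that the constant 4 cannot be lowered when $m=o(n)$, and in Section 6 we discuss earlier work.

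**Notation.** An *operation* is an exact addition, subtraction, multiplication or division of real numbers, or the square root of a positive number. Comparisons and data movement are not counted. To *apply* a matrix means to multiply it by a given vector, using constants that may have been computed from the matrix beforehand. We always account for this preprocessing separately. We write $\varepsilon(\nu)=\log\log\nu/\log\nu$ for $\nu\ge16$, and $\varepsilon(\nu)=1$ otherwise. All constants implied by $O(\cdot)$ are absolute, so in proving upper bounds we may assume that the dimensions are large.

## 2. Simultaneous Products with a Matrix and its Transpose.

The purpose of this section is Lemma 2.3, which is all that will be used later. Let $\mathcal S_0$, $\mathcal S_1$ and $\mathcal T$ be the spaces of symmetric, skew-symmetric and upper triangular $d\times d$ matrices, and let $h=d(d+1)/2$. We begin with a block form of an identity of Solomonik and Demmel (2021).

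**Lemma 2.1** *Let $\mathcal A$ be a linear space of $\nu\times\nu$ matrices, each of which can be applied in $c$ operations. Then every matrix in $\mathcal S_0\otimes\mathcal A$ or $\mathcal S_1\otimes\mathcal A$ can be applied in at most $h(c+3\nu)$ operations.*

**Proof.** Such a matrix $M$ has blocks $M_{ij}\in\mathcal A$ with $M_{ji}=\eta M_{ij}$, where $\eta=\pm1$. For $i<j$ compute $z_{ij}=M_{ij}(x_i+x_j)$. Then

$$(Mx)_i=\sum_{j>i}z_{ij}+\eta\sum_{j<i}z_{ji}+\Big(M_{ii}-\sum_{j\ne i}M_{ij}\Big)x_i .$$

This uses $h$ products with members of $\mathcal A$, and $3d(d-1)/2$ additions or subtractions of $\nu$-vectors. □

The extra additions are negligible if the innermost blocks are large. We arrange this by means of the Hamming (1950) code.

**Lemma 2.2** *Let $t\ge2$ be a power of two, $d=t^2$ and $N=d^t$. Every symmetric or skew-symmetric matrix of order $N$ can be applied in $(1+O(1/t))N^2$ operations, after $O(N^4)$ operations of preprocessing.*

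**Proof.** For $u\in\{0,1\}^t$ let $\mathcal S_u=\mathcal S_{u_1}\otimes\cdots\otimes\mathcal S_{u_t}$. The $N\times N$ matrices form the direct sum of these spaces. The symmetric matrices are the sum over the words $u$ with an even number of ones, and the skew-symmetric matrices are the sum over the other words. Fix one of the two parities.

Let $t=2^\lambda$ and label the $t$ positions by the vectors of $\mathbf F_2^\lambda$. Let $\chi(u)$ be the sum of the labels of the positions at which $u$ has a one. Changing $u$ in position $\chi(u)$ gives a word $u'$ of the opposite parity with $\chi(u')=0$. The linear map taking $u$ to its parity and $\chi(u)$ is onto $\mathbf F_2^{\lambda+1}$. Hence there are only $2^{t-1}/t$ possible words $u'$.

Matching strict lower triangles shows that $\mathcal S_0\subset\mathcal T+\mathcal S_1$ and $\mathcal S_1\subset\mathcal T+\mathcal S_0$. Therefore

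$$\mathcal S_u\subset\mathcal T_u+\mathcal S_{u'},$$

where $\mathcal T_u$ is obtained from $\mathcal S_u$ by putting $\mathcal T$ in position $\chi(u)$. Our matrix is consequently a sum of $2^{t-1}$ matrices from spaces $\mathcal T_u$ and $2^{t-1}/t$ matrices from spaces $\mathcal S_{u'}$.

Reordering Kronecker factors only permutes rows and columns. For $\mathcal T_u$ we take the triangular factor as the innermost one, and apply it in $c=d^2$ operations. For $\mathcal S_{u'}$ we take any factor, with $c=2d^2$. Using Lemma 2.1 for each of the other $t-1$ factors gives the count

$$h^{t-1}\Big(c+3d\sum_{j=0}^{t-2}(d/h)^j\Big)\le h^{t-1}(c+6d).$$

Adding the result to the total takes $N\le h^{t-1}d$ operations. The whole cost is thus at most

$$(2h)^{t-1}(d^2+7d)\Big(1+\frac2t\Big)=N^2\Big(1+\frac1d\Big)^{t-1}\Big(1+\frac7d\Big)\Big(1+\frac2t\Big)=(1+O(1/t))N^2 .$$

The procedure uses $O(N^2)$ constants. Each is a fixed rational linear combination of the entries of the matrix, which gives the bound on preprocessing. □

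**Lemma 2.3** *Let $W$ be a $p\times q$ matrix and $\nu=\min(p,q)$. After $O(pq\nu^{0.1})$ operations of preprocessing, the products $Wc$ and $W^Tv$ can be computed together in $(2+O(\varepsilon(\nu)))pq$ operations, for any two given vectors $c$ and $v$.*

**Proof.** Let $t$ be the largest power of two for which $N=t^{2t}\le\nu^{1/20}$. Since $(2t)^{4t}>\nu^{1/20}$, we have $1/t=O(\varepsilon(\nu))$. Border $W$ with zeros and partition it into $N\times N$ blocks $W_{ij}$. The number of blocks is $(1+O(N/\nu))pq/N^2$.

Let $W_{ij}^+$ and $W_{ij}^-$ be the symmetric and skew-symmetric parts of $W_{ij}$. Use Lemma 2.2 to compute

$$z_{ij}=W^+_{ij}(c_j+v_i)+W^-_{ij}(c_j-v_i)=W_{ij}c_j+W_{ij}^Tv_i .$$

Then

$$(Wc)_i=\sum_jz_{ij}-\Big(\sum_jW_{ij}^T\Big)v_i,\qquad (W^Tv)_j=\sum_iz_{ij}-\Big(\sum_iW_{ij}\Big)c_j .$$

Each block accounts for $(2+O(1/t))N^2+5N$ operations. The matrices in parentheses are precomputed, and applying all of them costs $O(N(p+q))$. Preprocessing costs $O(N^4)$ per block, or $O(pqN^2)$ in all. □

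## 3. Successive Products.

Lemma 2.3 requires $c$ to be known at the outset, whereas in (1.3) the coefficients are computed from the inner products. We now allow such dependence, of any form.

Let $A=[a_1,\dots,a_r]$ be an $n\times r$ matrix. In a *sweep* through $A$, a program receives a vector $v$ and must deliver the numbers

$$z_j=a_j^Tv,\qquad j=1,\dots,r,$$

in this order. At some time after delivering $z_j$ it receives a scalar $c_j$. At the end it must deliver $Ac=\sum_jc_ja_j$. The scalars $c_j$ are inputs to the program, so they may be any functions of the numbers already delivered.

The order of the $2r$ deliveries and receipts is fixed in advance, and is called the *schedule*. Column $j$ is *pending* from the delivery of $z_j$ until the receipt of $c_j$. The *width* $w$ of the schedule is the largest number of columns pending at one time, so that $1\le w\le r$.

The obvious procedure takes about $4rn$ operations for every schedule. We will see that the true cost is about $2(r+w)n$.

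### 3.1. Computation of a Sweep.

**Theorem 3.1** *Let $A$ be an $n\times r$ matrix, let $\nu=\min(r,n)$, and fix a schedule of width $w$. After $O(rn\nu^{0.1})$ operations of preprocessing, each sweep can be performed in*

$$2(r+w)n+O(\varepsilon(\nu)\,rn) \tag{3.1}$$

*operations.*

**Proof.** Let $b=\lceil\sqrt\nu\,\rceil$, and divide the indices into groups of $b$ consecutive ones, the last group being possibly shorter. Each group will be processed just before the first of its numbers $z_j$ is due.

We first link the indices into chains, using only the schedule. At the time a group is processed, call an index $i$ *free* if $c_i$ has been received and $i$ has no successor yet. Each $j$ in the group takes a different free index as its predecessor $\pi(j)$, as long as one remains. Otherwise $j$ begins a new chain, and we set $\pi(j)=0$. When a new chain is begun, the last member of every chain is either pending or in the current group. Hence there are at most $w+b$ chains.

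Let $a_0=0$ and $z_0=\tau_0=0$, and define

$$\hat a_j=a_j-a_{\pi(j)},\qquad \tau_j=\tau_{\pi(j)}+c_j .$$

Then

$$z_j=z_{\pi(j)}+\hat a_j^Tv . \tag{3.2}$$

Moreover $\tau_ja_j-\tau_{\pi(j)}a_{\pi(j)}=c_ja_j+\tau_{\pi(j)}\hat a_j$. The left side telescopes along each chain. If $\mathcal L$ denotes the set of last members of the chains, we obtain

$$Ac=\sum_{j\in\mathcal L}\tau_ja_j-\sum_{j=1}^r\tau_{\pi(j)}\hat a_j . \tag{3.3}$$

Consider now the time at which a group is processed. For each $j$ in it, the scalars $c_i$ of all earlier members of its chain have been received. Thus both $z_{\pi(j)}$ and $\tau_{\pi(j)}$ are known.

Let $W$ be the $n\times b$ matrix formed by the vectors $\hat a_j$ of the group, completed with zero columns if necessary. Let $\hat c$ be the corresponding vector of the numbers $\tau_{\pi(j)}$. Since $v$ and $\hat c$ are both available, Lemma 2.3 yields $W^Tv$ and $W\hat c$ in $(2+O(\varepsilon(\nu)))nb$ operations. The first product gives all the $z_j$ of the group by (3.2), and they are delivered as they fall due. The second is the contribution of the group to the last sum in (3.3), and is added to a running total.

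When all the scalars have been received, we form the first sum in (3.3) directly. The total count is at most

$$\lceil r/b\rceil\big[(2+O(\varepsilon(\nu)))nb+n\big]+2r+2(w+b)n,$$

which is (3.1). Preprocessing consists of forming the differences $\hat a_j$ and preparing each $W$ as in Lemma 2.3. □

Schedules of width one already cover several basic computations.

**Corollary 3.2** *Let $\nu=\min(r,n)$. After preprocessing, each of the following takes $(2+O(\varepsilon(\nu)))rn$ operations:*

*(i) the computation of both $f(x)=\sum_{j=1}^r\phi_j(a_j^Tx)$ and $\nabla f(x)$, for differentiable $\phi_j$, apart from one evaluation of each $\phi_j$ and $\phi_j'$;*

*(ii) the product of a symmetric $n\times n$ matrix of rank $r$ with a vector.*

**Proof.** For (i) take $v=x$ and $c_j=\phi_j'(z_j)$. For (ii) write the matrix as $\sum_j\delta_ja_ja_j^T$ by symmetric elimination, and take $c_j=\delta_jz_j$. □

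For example, the gradient of a large dense least squares or logistic regression objective costs, to leading order, no more than the usual evaluation of the objective alone.

### 3.2. A Lower Bound.

In our lower bounds a program may contain arbitrary real constants, so that any amount of preprocessing is free. It may also branch on comparisons. There are countably many computation paths, and the inputs that follow a given path form a semialgebraic set, whose boundary has measure zero. Hence, near almost every input in an open set on which it terminates, the program executes a fixed sequence of operations.

For a real matrix $J$, let $\operatorname{td}(J)$ be the transcendence degree over $\mathbf Q$ of the field generated by its entries. We call a collection of real numbers *generic* if it is algebraically independent over $\mathbf Q$. Almost every collection is generic. The next lemma is a form of the classical parameter counting argument (see Bürgisser, Clausen and Shokrollahi (1997, Chapter 5)).

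**Lemma 3.3** *Suppose that a fixed sequence of operations, with arbitrary real constants, computes a map from $\mathbf R^p$ to $\mathbf R^q$ near a point $x$. If $J$ is the Jacobian at $x$, then there are at least $2\operatorname{td}(J)-p-q$ operations.*

**Proof.** Call a quantity *active* if it is an input, or the result of an operation with an active operand. Let $N_1$ and $N_2$ be the numbers of binary operations with exactly one and exactly two active operands.

The values and derivatives at $x$ of all active quantities are algebraic over the field generated by the $p$ components of $x$ and the $N_1$ inactive operands of the operations of the first kind. Thus $\operatorname{td}(J)\le N_1+p$.

We claim next that there are $N_2$ real numbers such that the gradient at $x$ of every active quantity is a real multiple of a vector with entries in the field they generate. This holds for the inputs. An operation with one active operand, including a square root, only rescales a gradient. An operation with two active operands has a gradient $\mu u+\mu'u'$, where $u$ and $u'$ have entries in the field constructed so far. If $\mu\ne0$ it suffices to adjoin $\mu'/\mu$, and otherwise nothing is needed. This proves the claim.

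Allowing one multiplier for each row of $J$, we obtain $\operatorname{td}(J)\le N_2+q$. Adding the two inequalities proves the lemma. □

**Theorem 3.4** *Let the entries of the $n\times r$ matrix $A$ be generic. Any program that performs a sweep through $A$ with a schedule of width $w$ uses at least*

$$2(r+w)n-2n-(r+w)$$

*operations, for almost every input $(v,c)$.*

**Proof.** Choose a time at which $w$ columns are pending, and let $z_1,\dots,z_i$ be the numbers delivered by then.

Hold $c$ fixed. The operations before this time compute $(z_1,\dots,z_i)$ as a function of $v$, with Jacobian $[a_1,\dots,a_i]^T$. By Lemma 3.3 there are at least $2in-n-i$ of them.

There remain $i'=r-i+w$ scalars to be received. Hold all earlier inputs fixed. The later operations compute $Ac$ as a function of these scalars, and the Jacobian consists of $i'$ columns of $A$. There are therefore at least $2i'n-n-i'$ later operations. Since $i+i'=r+w$, the result follows. □

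Thus the optimal cost of a sweep through a generic matrix is $(2+o(1))(r+w)n$ as $\min(r,n)\to\infty$, for every schedule.

## 4. Application to the Limited Memory Method.

A product with (1.3) is a sweep through the $2m$ columns of $S$ and $Y$. If all the inner products are formed first, the width is $2m$, and Theorem 3.4 shows that for generic pairs about $8mn$ operations are needed. To gain a factor of two we need a representation of small width. It must remain valid when $\gamma$ changes and when old pairs are discarded.

Let $F$ be the lower triangular matrix satisfying $F+F^T=Y^TY$, and define

$$P=SR^{-T},\qquad Q=Y-PF. \tag{4.1}$$

Neither matrix depends on $\gamma$. We index their columns $p_i$ and $q_i$ in the same way as the pairs.

**Lemma 4.1** *Let $P$ and $Q$ be formed from a list of consecutive pairs with $s_i^Ty_i>0$. For every $j$ and every $\gamma>0$, the result of updating $\gamma I$ with those pairs of the list for which $i\ge j$ is*

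$$\gamma I+\sum_{i\ge j}\begin{bmatrix}p_i&q_i\end{bmatrix}\Gamma_i\begin{bmatrix}p_i^T\\q_i^T\end{bmatrix},\qquad \Gamma_i=\begin{bmatrix}s_i^Ty_i&-\gamma\\-\gamma&0\end{bmatrix}. \tag{4.2}$$

**Proof.** By (4.1), $PQ^T+QP^T=PY^T+YP^T-PY^TYP^T$. Therefore (1.3) can be written as

$$H=\gamma I+PDP^T-\gamma(PQ^T+QP^T), \tag{4.3}$$

which is (4.2) for the whole list. Deleting the pairs with $i<j$ replaces $R^{-T}$ and $F$ by trailing principal submatrices. Since both matrices are lower triangular, the columns $p_i$ and $q_i$ with $i\ge j$ do not change. □

A product with (4.2) is a sweep of width two. The two coefficients belonging to index $i$ are the components of $\Gamma_i(p_i^Tv,\ q_i^Tv)^T$, and a pair is discarded by setting them to zero.

### 4.1. Computations Involving $H_k$.

A new pair alters every column of $P$ and $Q$. We therefore rebuild these matrices only once every

$$\ell=\lceil m^{0.9}\rceil$$

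iterations, and treat the newest pairs by the two-loop recursion. We may assume that $2\ell\le m$.

For each multiple $K$ of $\ell$, form (4.1) from the pairs with $K-m\le i<K-\ell$. Here and in the algorithm, negative indices are omitted. Let $A_K$ have the columns $p_i,q_i$ in alternation, completed with zeros to $2m$ columns. All the data for $A_K$ are available at iteration $K-\ell$.

**Algorithm 4.1 (Step Computation)**

Let $K\le k<K+\ell$. Suppose that $A_K$ has been preprocessed as in Theorem 3.1, and that $\gamma_k$ and a vector $g$ are given.

1. Set $v=g$. For $i=k-1,\dots,K-\ell$, compute $\alpha_i=\rho_is_i^Tv$ and set $v:=v-\alpha_iy_i$.
2. By one sweep through $A_K$, compute the product $u$ of (4.2) with $v$, taking $j=k-m$ and $\gamma=\gamma_k$.
3. For $i=K-\ell,\dots,k-1$, set $u:=u+(\alpha_i-\rho_iy_i^Tu)s_i$. Return $u$.
4. Perform the next fraction $1/\ell$ of the work of forming and preprocessing $A_{K+\ell}$.

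**Theorem 4.2** *Let $m\le n$. Suppose that each iteration supplies a new pair with $s_{k-1}^Ty_{k-1}>0$, a scalar $\gamma_k>0$ and a vector $g$, all otherwise arbitrary. Then $H_kg$ can be computed at every iteration with a total of*

$$\Big(4+O\Big(\frac{\log\log m}{\log m}\Big)\Big)mn$$

*operations as $m\to\infty$, including all preprocessing and updating.*

**Proof.** By Lemma 4.1, step 2 applies the matrix obtained by updating $\gamma_kI$ with the pairs $k-m\le i<K-\ell$. Steps 1 and 3 are the two-loop recursion for the remaining updates (1.1), with this matrix as the basic matrix. Hence $u=H_kg$.

Fewer than $2\ell$ pairs occur in steps 1 and 3, so these steps cost $O(m^{0.9}n)$. Step 2 costs $(4+O(\varepsilon(m)))mn$, by Theorem 3.1 with $r=2m$ and $w=2$. The scalar $\rho_{k-1}$, and (1.2) if it is used, cost $O(n)$.

For step 4 we use the result of Strassen (1969) that two matrices of order $m$ can be multiplied, and a nonsingular triangular one inverted, in $O(m^{2.81})$ operations. Each of the products $S^TY$, $Y^TY$, $SR^{-T}$ and $PF$ splits into $O(n/m)$ products of order at most $m$. Thus $A_{K+\ell}$ can be formed in $O(m^{1.81}n)$ operations, and its preprocessing takes $O(m^{1.1}n)$ more. Dividing by $\ell$, we find that step 4 costs $O(m^{0.91}n)$. □

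The matrix $H_k$ has not been approximated. In exact arithmetic the iterates, and hence all convergence properties, are those of the standard method with whatever line search is employed.

### 4.2. Operations with $B_k$.

Algorithms for constrained problems often need products with $B_k=H_k^{-1}$. Byrd, Nocedal and Schnabel (1994, Theorem 2.3) showed that direct BFGS updates with pairs satisfying $s_i^Ty_i>0$ transform a positive definite matrix $B$ into

$$B-UC^{-1}U^T,\qquad U=\begin{bmatrix}BS&Y\end{bmatrix},\quad C=\begin{bmatrix}S^TBS&L\\L^T&-D\end{bmatrix}, \tag{4.4}$$

where $L=S^TY-R$. Their procedure takes about $4mn+O(m^3)$ operations for each update and $8mn$ for each product. When the basic matrix is fixed, we can halve the second figure and keep the first.

**Theorem 4.3** *Let $m\le n$, let $\gamma_k=1/\sigma>0$ for all $k$, and let all pairs satisfy $s_i^Ty_i>0$. Then each product $B_kv$ can be computed in $(4+O(\varepsilon(m)))mn$ operations. Maintaining the representation takes $(4+O(\varepsilon(m)))mn+O(m^3)$ operations per iteration on average.*

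**Proof.** At each multiple $K$ of $\ell$, form (4.1) from all the stored pairs. Let $A$ consist of the blocks $[p_i\ \ q_i]$ in order of decreasing $i$, and let $\Gamma$ be the corresponding block diagonal matrix of the $\Gamma_i$. Set

$$M=\Gamma^{-1}+\sigma A^TA .$$

Let $G_j$ denote the positive definite matrix (4.2), and let $A_{(j)}$ and $M_{(j)}$ be the leading parts of $A$ and $M$ that belong to the indices $i\ge j$. By the Sherman-Morrison-Woodbury formula, $M_{(j)}$ is nonsingular and

$$G_j^{-1}=\sigma I-\sigma^2A_{(j)}M_{(j)}^{-1}A_{(j)}^T .$$

It follows that $M=\Lambda\Delta\Lambda^T$, where $\Lambda$ is unit block lower triangular and $\Delta$ is block diagonal with nonsingular $2\times2$ blocks $\Delta_i$. If $X_i$ are the $n\times2$ blocks of $X=\sigma A\Lambda^{-T}$, then for every $j$

$$G_j^{-1}=\sigma I-\sum_{i\ge j}X_i\Delta_i^{-1}X_i^T . \tag{4.5}$$

The factorization needs no pivoting, and recursion on Schur complements computes it in $O(m^{2.81})$ operations. Hence $X$ can be formed and preprocessed in $O(m^{1.81}n)$ operations, or $O(m^{0.91}n)$ per iteration. A product with (4.5) is again a sweep of width two.

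For $K\le k<K+\ell$ we represent $B_k$ by (4.4), with $B=G_{k-m}^{-1}$ and the pairs $K,\dots,k-1$. We store $U$, $C$ and a factorization of $C$. A product then costs one sweep and $O(\ell n)$ further operations.

Discarding the oldest pair changes $B$ by one known term of (4.5), so $U$ and $C$ can be revised in $O(\ell n)$ operations. Adding a pair requires one sweep for the new column of $BS$, then $O(\ell n)$ operations to extend $C$, and $O(\ell^3)$ to factor it. □

Corollary 3.2(ii) also applies to other limited memory matrices when the same matrix is used repeatedly and the basic matrix is diagonal. After preprocessing, and as $m\to\infty$, a product with an SR1 matrix built from $m\le n$ pairs costs at most $(2+o(1))mn$ operations. A product with a principal submatrix of $B_k$ of order $\hat n\ge2m$, such as arises with bound constraints, costs at most $(4+o(1))m\hat n$.

## 5. Optimality of the Limited Memory Iteration.

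Theorem 3.4 does not settle the cost of the limited memory method. An implementation need not perform a sweep at all. In addition, the pairs are not independent data, since each $s_i$ is a combination of gradients and earlier steps. We now prove a bound that allows an implementation to exploit every such relation.

In this section $\lambda_k=1$ and $\gamma_k$ is given by (1.2). All quantities in the method are then rational functions of the gradients, with rational coefficients. We call $g_0,\dots,g_k$ *admissible* if $s_i^Ty_i>0$ for all $i<k$. The admissible sequences form an open set.

Let $\tilde H_j$ be the result of updating $\gamma_jI$ with those of the pairs $j-m,\dots,j-2$ that exist. Thus $H_j$ is obtained from $\tilde H_j$ by one more update, and $\tilde H_j$ depends on $g_j$ only through $\gamma_j$. We first show that the stored vectors really can span a space of dimension about $2m$.

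**Lemma 5.1** *Let $m\ge2$, $n\ge4m$ and $k\ge2m$. There is an admissible sequence $g_0,\dots,g_k$ for which $\tilde H_k-\gamma_kI$ has rank $2m-2$.*

**Proof.** Shift the indices so that $k=2m$. The initial iterations, if there are more than $2m$, then have negative indices. We will choose every $g_j$ nonzero and, except for the first, orthogonal to $s_{j-1}$. Such a sequence is admissible, because $s_{j-1}^Ty_{j-1}=g_{j-1}^TH_{j-1}g_{j-1}>0$. By (1.1) it satisfies

$$s_j=-\tilde H_jg_j+\rho_{j-1}(y_{j-1}^T\tilde H_jg_j)\,s_{j-1}. \tag{5.1}$$

Make any such choice for $j<0$. Let $E_0$ be the span of the existing vectors $s_i,g_i$ with $-m\le i<0$, and let

$$E_j=E_0+\operatorname{span}\{g_0,\dots,g_{j-1}\}.$$

For $0\le j<2m$ we have $\dim E_j\le2m+j<n$, and we will choose $g_j\notin E_j$. By induction, (4.3) and (5.1) show that the range of $\tilde H_j-\gamma_jI$ lies in $E_j$, and that $s_j+\gamma_jg_j\in E_j$. In particular $s_0,\dots,s_{2m-1}$ will be linearly independent.

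We will arrange that, for $m+1\le j\le2m$,

$$E_j=E_0+\operatorname{span}\{s_m,\dots,s_{j-1},\ g_{j-m},\dots,g_{j-1}\}. \tag{5.2}$$

Exactly $j=\dim E_j-\dim E_0$ vectors are listed here, so (5.2) implies that they are independent modulo $E_0$.

For $0\le j\le m$ take $g_j$ orthogonal to $E_j$. Then (5.1) gives, for $1\le j\le m$,

$$s_j=-\gamma_jg_j+\beta_js_{j-1},\qquad\beta_j=\gamma_j\rho_{j-1}\|g_j\|^2>0 .$$

Hence $g_0^Ts_m=\beta_m\cdots\beta_1\,g_0^Ts_0\ne0$, which proves (5.2) for $j=m+1$.

Now assume (5.2) for some $j$ with $m+1\le j<2m$. Choose a nonzero $f\in E_j$ that is orthogonal to $E_0$ and to all the listed vectors except $g_{j-m}$. Then $f^Ts_{j-1}=0$ and

$$f^Ty_{j-m}=-f^Tg_{j-m}\ne0 .$$

Form $Y,D,P,Q$ from the pairs $j-m,\dots,j-2$, which do not depend on $g_j$. By (4.3),

$$(\tilde H_j-\gamma_jI)f=u_0-\gamma_ju_1,\qquad u_0=PDP^Tf,\quad u_1=(PQ^T+QP^T)f .$$

The matrix $P$ has full column rank, and its range is spanned by $s_{j-m},\dots,s_{j-2}$. If $P^Tf\ne0$, then $u_0$ is a nonzero vector in this range. If $P^Tf=0$, then $u_1=PY^Tf$ is such a vector. In either case one of $u_0,u_1$ is not a multiple of $s_{j-1}$. Let $x\in E_j$ be its component orthogonal to $s_{j-1}$. Then $x^T(u_0-\gamma u_1)$ vanishes for at most one value of $\gamma$.

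Take $g_j=x+\theta e$, where $\theta>0$ and $e$ is a unit vector orthogonal to $E_j$. The scaling factor

$$\gamma_j=\frac{-s_{j-1}^Tg_{j-1}}{\|x-g_{j-1}\|^2+\theta^2}$$

is strictly decreasing in $\theta$, so we can avoid the exceptional value. By (5.1),

$$f^T(s_j+\gamma_jg_j)=-x^T(u_0-\gamma_ju_1)\ne0 .$$

Therefore $s_j+\gamma_jg_j$ can replace $g_{j-m}$ in (5.2). Adjoining $g_j$ gives (5.2) for $j+1$.

Finally take any nonzero $g_{2m}$ orthogonal to $s_{2m-1}$. By (5.2) with $j=2m$, the vectors $s_i,y_i$ with $m\le i\le2m-2$ are independent. So are the corresponding vectors $p_i,q_i$, by (4.1). Since every $\Gamma_i$ is nonsingular, the conclusion follows from (4.2). □

**Theorem 5.2** *Let $m\ge2$, $n\ge4m$ and $k\ge2m$, and consider the limited memory BFGS method with unit steps and the scaling (1.2). Let $g_0,\dots,g_{k-1}$ be admissible and generic. Suppose that a program computes $H_kg_k$ from $g_k$, on an open set of vectors $g_k$ satisfying $s_{k-1}^Ty_{k-1}>0$. The program and its constants may depend in any way on the earlier gradients. Then, for almost every $g_k$ in this set, it uses at least*

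$$4mn-8m^2-18n$$

*operations.*

**Proof.** For almost every $g_k$, the whole sequence $g_0,\dots,g_k$ is generic and the program executes a fixed sequence of operations near $g_k$. Fix such a vector, and let $r=2m-2$.

Consider the rational map $(g_0,\dots,g_k)\mapsto\tilde H_k$. Since it is defined over $\mathbf Q$, the value of $\operatorname{td}(\tilde H_k)$ at a generic point equals the dimension of the Zariski closure of its image. Multiplying all the gradients by an orthogonal matrix $Z$ replaces $\tilde H_k$ by $Z\tilde H_kZ^T$. By Lemma 5.1, the image therefore contains all matrices orthogonally similar to one that has an eigenvalue of multiplicity exactly $n-r$. The corresponding eigenspace ranges over a Grassmann manifold of dimension $r(n-r)$. Hence

$$\operatorname{td}(\tilde H_k)\ge r(n-r). \tag{5.3}$$

By (1.1), the output of the program has the form

$$H_kg_k=\tilde H_k\big((1-\alpha)g_k+\alpha g_{k-1}\big)+\beta s_{k-1},$$

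where $\alpha=\rho_{k-1}s_{k-1}^Tg_k$ and $\beta$ are scalar rational functions of $g_k$. Apart from its explicit occurrence, $g_k$ enters only through $\alpha$, $\beta$ and $\gamma_k$. The Jacobian $J$ with respect to $g_k$ is therefore the sum of $(1-\alpha)\tilde H_k$ and three matrices of rank at most one. Also,

$$1-\alpha=\rho_{k-1}\,g_{k-1}^TH_{k-1}g_{k-1}>0 .$$

Thus the entries of $\tilde H_k$ lie in the field generated by the entries of $J$ and $6n+1$ further numbers. By (5.3), $\operatorname{td}(J)\ge r(n-r)-6n-1$. Lemma 3.3 now shows that the number of operations is at least

$$2r(n-r)-14n-2=4mn-8m^2-18n+16m-10,$$

and the theorem follows. □

Theorems 4.2 and 5.2 together show that the optimal cost of an iteration is $(4+o(1))mn$ when $m\to\infty$ and $m=o(n)$.

The gradient sequences in Theorem 5.2 do occur for smooth strongly convex functions. Take the function $\frac14(\frac12\xi_1^2+e^{\xi_1}-\xi_1)+\frac12\sum_{i>1}\xi_i^2$ and the starting point $(1,0,\dots,0)$. After the first step, the method is the secant method for a strictly convex increasing function of $\xi_1$, started to the right of its root, and so the iterates are distinct. A small perturbation of $g_0,\dots,g_k$ moves $x_0,\dots,x_k$ only slightly. We can then reproduce the perturbed gradients by adding functions that are small in the $C^2$ norm and supported near these points. Thus an open set of sequences is realized by strongly convex functions.

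The cost per product in Theorem 4.3 is also optimal for $m=o(n)$. If the $m$ pairs are themselves generic, $\sigma$ is rational and $n\ge2m$, then $B_k-\sigma I$ has rank $2m$. The argument for (5.3) gives $\operatorname{td}(B_k)\ge2m(n-2m)$. By Lemma 3.3, the product $B_kv$ then needs at least $4mn-8m^2-2n$ operations for almost every $v$.

## 6. Relation to Earlier Work.

Compact representations have been extended to many other updates; see Erway and Marcia (2017) and Brust (2024). These procedures multiply once by a tall matrix and once by its transpose, and for BFGS they do not reduce the count of $8mn$. Gill and Leonard (2003) halve the storage by working with reduced Hessians, but their limited memory method generates different iterates. We know of no earlier implementation of the standard method with a leading constant below 8.

It has long been known that multiplications can be exchanged for additions. The inner product formula of Winograd (1968) halves the multiplications in a product with a preprocessed matrix. Ye and Lim (2018) and Solomonik and Demmel (2021) apply a symmetric matrix with about $n^2/2$ multiplications in the bilinear sense. For real scalar entries, none of these methods lowers the total number of operations. Solomonik and Demmel do obtain savings in the total for partially symmetric tensors, where the entries are blocks, and Lemma 2.1 is their idea. The parameter counting in Lemma 3.3 goes back to work of Motzkin, Belaga and Pan on polynomial evaluation, and to Winograd (1970) for matrix-vector products.

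The theorem of Baur and Strassen (1983) bounds the cost of a gradient by a constant multiple of the cost of the function. Gilbert and Nocedal (1993) identified the two-loop recursion as an instance of the same reverse mode of differentiation. Corollary 3.2 and Theorem 4.2 describe cases in which the reverse pass can be absorbed into the forward pass, and Theorem 3.4 shows exactly how far this is possible for a sweep.

Our results concern operation counts in exact arithmetic. The term $\varepsilon(m)$ decays very slowly, and the construction as given pays only for values of $m$ far beyond those in use. We have not studied rounding errors. It remains open whether the relative error term can be reduced to a negative power of $m$, and whether Theorem 4.3 holds when the basic matrix is rescaled at every iteration.
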